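# Bayes-Optimal Selective Induction Heads: How Single-Head Transformers Select among Arbitrary Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective induction head decides from the context which past token governs the next one. D'Angelo, Croce and Flammarion built such a circuit for interleaved Markov chains with $K$ consecutive lags. It has three layers, with $K$ heads in the middle one, and it computes a surrogate for the Bayes predictor whose consistency is conjectural in general. We prove that the same architecture computes the Bayes predictor itself, to any accuracy and for any set of lags. Beyond an explicit context length, one head per layer is enough. We also determine the depth that the task requires. Two single-head layers already achieve exponentially small risk. One layer with any fixed number of heads has risk bounded away from zero, even with unbounded real parameters.

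## 1 Introduction

Induction heads are attention circuits that predict by copying from the context (Olsson et al., 2022). Markov chains are a useful setting for studying them, because the best possible prediction is known and any proposed circuit can be measured against it. We make this comparison for a task in which the position to copy from must itself be inferred.

**In-context lag selection.** In the task of D'Angelo, Croce and Flammarion (2025), abbreviated DCF, each token depends on the token $k$ steps earlier through a fixed transition matrix. The lag $k$ is hidden and belongs to a set of $K$ candidates. For consecutive candidates, their Proposition 1 gives a three-layer transformer with $K$ heads in the second layer. It ranks lags by sums of normalized transition probabilities, which differ from likelihoods. That this rule finds the true lag rests on their Claim 1, which they prove in special cases. Their extension to other lag sets may need more heads, and their single-head versions either discard most of the context or require $K=2$.

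**Optimal selection with one head.** We show that the third attention layer can reproduce the posterior distribution of the lag, for every set of lags and with a single head per layer (Sec. 5). The $K$ tokens that compete to be copied take over the work of the $K$ heads: each computes the evidence for its own lag.

**The depth of selection.** DCF report from experiments that two layers do not solve the task. We show that two layers can represent a solution and that one layer cannot (Sec. 5.2).

The table summarizes the results. Here $T$ is the context length, $q$ the alphabet size and $\hat k$ the largest lag.

| Result | Heads per layer | Lags | Prediction |
|---|---|---|---|
| DCF, Prop. 1 | $[1,K,1]$ | consecutive | surrogate rule |
| Prop. 1, $T>2K\hat kq^2$ | $[1,1,1]$ | arbitrary | Bayes optimal |
| Prop. 1, $T\le 2K\hat kq^2$ | $[1,K,1]$ | arbitrary | Bayes optimal |
| Prop. 2(a) | $[(K+1)q,1]$ | arbitrary | Bayes optimal |
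| Prop. 2(b) | $[1,1]$ | arbitrary | risk $e^{-\Omega(T)}$ |
| Prop. 3 | $[H]$, $H$ fixed | arbitrary | risk $\Omega(1)$ |

## 2 Related Work

Nichani et al. (2024) and Edelman et al. (2024) describe how transformers estimate unknown transition probabilities in context, and Ekbote et al. (2025) study how few layers and heads this needs. Feder and Urbanke (2026) compare trained transformers empirically with Bayes predictors.

After DCF, two papers are closest to ours. D'Angelo and Flammarion (2026) implement the surrogate rule with one head per layer by adding relative positional value embeddings, which give each lag its own coordinate. Wei et al. (2026) implement Bayesian model averaging with two layers and relative positional embeddings, for a different task in which a random dependency structure is inferred from in-context examples. Our Proposition 2(a) follows their plan of evaluating a log-likelihood as a second-layer score. We keep the architecture of DCF, which has absolute positions only. There the evidence for different lags lands in the same coordinates, and separating it is the main difficulty.

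From DCF we take the use of the positional block to store attention weights, and the form of the output layer. Their two-lag construction already reads evidence from the state of a key. Linearizing a softmax and using attention weights as neurons are familiar devices (Giannou et al., 2023; Huben and Morris, 2023). We separate lags by completing a square in an exponent, as in the chirp transform of Bluestein (1970).

Worst-case lower bounds for one layer are known for other tasks (Sanford et al., 2024; Kozachinskiy, 2024; Hsu, 2026; Rajaraman et al., 2026). We clear softmax denominators as the last two papers do, and we use alternating sums as the last one does. Our bound concerns random inputs and needs a further argument.

## 3 Disentangled Transformer Models

We use the model of DCF, which goes back to Friedman et al. (2023) and Nichani et al. (2024). The alphabet is $\mathcal S=\{1,\dots,q\}$ with $q\ge2$. On input $s\in\mathcal S^T$, position $i$ starts in the state $h_i^{(0)}=[e_{s_i},e_i]$. A head with matrix $A$ computes

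$$
\mathcal A_{ij}=\frac{\exp(h_i^\top Ah_j)}{\sum_{j'\le i}\exp(h_i^\top Ah_{j'})}\quad(j\le i),\qquad \hat h_i=\sum_{j\le i}\mathcal A_{ij}h_j .
$$

We call $h_i^\top Ah_j$ the *score* from query $i$ to key $j$, and its exponential the *mass*. Each layer appends the outputs of its heads to the state. The prediction is $\widetilde{\mathcal T}(s)=W_Oh_T^{(L)}$. The model has *type* $[H_1,\dots,H_L]$ if layer $l$ has $H_l$ heads.

**Functionals.** A *functional* is a linear function of the state. We specify heads through three observations.

1. Any function of the position alone, or of the token alone, is a functional.
2. Any sum of products $\varphi(h_i)\varphi'(h_j)$ of functionals is a score.
3. After a layer, $\sum_j\mathcal A_{ij}\varphi(h_j)$ is a functional of the new state at $i$. In particular, so is $\mathcal A_{ib}$ for each fixed $b$.

**Masks.** We may also give mass zero to fixed pairs of positions, as long as each query keeps a key. The following lemma, proved in App. A, converts these masks into finite parameters.

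**Lemma 1.** *Consider a masked model with at most three layers and parameters bounded by $W\ge1$. Put $n=2\prod_l(1+H_l)$. Replacing each mask by a score penalty $\lambda=2Wn^2+\log(150\,TqW^3n^8/\varepsilon)$ changes the prediction by at most $\varepsilon$ in $\ell_1$.*

We also use the standard bound $\|\mathrm{softmax}(a)-\mathrm{softmax}(b)\|_1\le2\|a-b\|_\infty$.

## 4 Interleaved Markov Chains and Lag Selection

**Data.** Let $P$ be an irreducible aperiodic transition matrix on $\mathcal S$, with rows $P_x$, stationary distribution $\pi$ and smallest positive entry $p$. Let $\mathcal K$ be any set of $K\ge2$ positive integers, let $\hat k=\max\mathcal K$, and let $T\ge\hat k$. A lag $k$ is drawn uniformly from $\mathcal K$, and the sequence $X$ is drawn from

$$
\mathbb P_k(s)=\prod_{i\le\hat k}\pi_{s_i}\prod_{i=\hat k+1}^TP_{s_{i-k},s_i}.
$$

**Task.** Put $j_k=T-k+1$. Under lag $k$, the next token has law $P_{X_{j_k}}$. The risk of a predictor $f$ is

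$$
\mathcal R(f)=\frac1K\sum_{k\in\mathcal K}\mathbb E_k\,\mathcal D_{KL}\big(P_{X_{j_k}}\,\|\,f(X)\big).
$$

It is minimized by the Bayesian model average

$$
f^\star(s)=\sum_{k\in\mathcal K}w_k(s)P_{s_{j_k}},\qquad w_k(s)=\frac{\mathbb P_k(s)}{\sum_{r\in\mathcal K}\mathbb P_r(s)} .
$$

This is defined on the *admissible* sequences, those with positive probability under some lag.

## 5 Can a Single Head Select Optimally?

Our main result is the following.

**Proposition 1.** *For every $P$, every $\mathcal K$, every $T\ge\hat k$ and every $\varepsilon\in(0,1)$, there is a three-layer disentangled transformer such that*

$$
\|\widetilde{\mathcal T}(s)-f^\star(s)\|_1\le\varepsilon\qquad\text{for every admissible } s\in\mathcal S^T .
$$

*It has type $[1,1,1]$ if $T>2K\hat kq^2$, and type $[1,K,1]$ otherwise. Its parameters are bounded by $(T\log(e/p)/\varepsilon)^C$, where $C$ depends only on $\mathcal K$ and $q$.*

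The prediction is always a mixture of rows of $P$, and $\mathcal R(f)-\mathcal R(f^\star)=\mathbb E\,\mathcal D_{KL}(f^\star\|f)$. So at each finite length $T>2K\hat kq^2$, the infimum of the risk over single-head three-layer transformers equals the Bayes risk. The tolerance $\varepsilon$ corresponds to the limit of large parameters that DCF also take.

### 5.1 Proof of Proposition 1: Construction for Arbitrary Lags

**Target scores.** Set

$$
\beta=T\log\frac1p+\log\frac{8K}\varepsilon,\qquad \ell(x,y)=\max\{\log P_{xy},-\beta\},\qquad g(x,y)=\frac{\ell(x,y)-\ell(y,y)}\beta .
$$

Then $|g|\le1$ and $g(y,y)=0$. Write $g_{i,k}=g(s_{i-k},s_i)$ and $\Gamma_k=\sum_{i=\hat k+1}^Tg_{i,k}$.

The terms $\ell(s_i,s_i)$ do not depend on $k$, so $\mathrm{softmax}(\beta\Gamma)_k$ is proportional to $\prod_i e^{\ell(s_{i-k},s_i)}$. If $\mathbb P_k(s)>0$, this product equals $\prod_iP_{s_{i-k},s_i}\ge p^T$. Otherwise it is at most $e^{-\beta}$. Hence, for admissible $s$,

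$$
\|\mathrm{softmax}(\beta\Gamma)-w\|_1\le2Ke^{-\beta}p^{-T}=\varepsilon/4. \tag{1}
$$

We will make the last score from $T$ to $j_k$ close to $\beta\Gamma_k$.

**Scales and blocks.** In this proof, constants in $O(\cdot)$ depend only on $\mathcal K$ and $q$. For a large constant $C_0$ of this kind, put

$$
\tau=\frac{\varepsilon}{C_0\beta T^2},\qquad B=2K\hat kq^2,\qquad D=2\hat kB,\qquad \delta=\tau^{q^2},\qquad \mu=\delta\tau^{2D}.
$$

Let $\langle i\rangle=(i-1)\bmod B$ be the offset of $i$ in its block of length $B$. For $1\le k\le \hat k$ define

$$
t_{k,i}=\tau^{2k\langle i\rangle}\in[\tau^D,1].
$$

Call the context *short* if $T\le B$ and *long* otherwise. The set of *interior* positions is

$$
I=\{\hat k+1,\dots,T\}\ \ \text{(short)},\qquad I=\{i\le T-\hat k:\langle i\rangle\ge\hat k\}\ \ \text{(long)}.
$$

In both cases,

$$
t_{k,i-r}=t_{k,i}\,\tau^{-2kr}\qquad(i\in I,\ 0\le r\le\hat k). \tag{2}
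$$

**First layer: one scale for each lag.** The score from $i$ to $b$ is

$$
\delta^2g(s_b,s_i)+\mathbf 1[i\in I]\,(i-b)^2\log\tau+\delta\big(\mathbf 1[i=T]\,s_b+\mathbf 1[b=T]\,s_i\big),
$$

with the last term omitted for short contexts. An interior query $i$ sees the keys $i-r$ for $r\in\mathcal K\cup\{0\}$. In a long context, the query $T$ sees all keys. Every other query sees only itself, and we call it *idle*.

Let $\alpha$ be the resulting attention. Let $\bar\alpha$ be the attention obtained by deleting the token-dependent terms of the score. For fixed $b$, the number $\bar\alpha_{ib}$ depends only on the position $i$, so it is a functional.

For $i\in I$ we have $\alpha_{i,i-r}=\tau^{r^2}e^{\delta^2g_{i,r}}/Z_i$ and $\bar\alpha_{i,i-r}=\tau^{r^2}/\bar Z$. Here $\bar Z=1+O(\tau)$, and $Z_i=\bar Z+O(\delta^2\tau)$ because $g_{i,0}=0$. Therefore

$$
\alpha_{i,i-r}-\bar\alpha_{i,i-r}=\delta^2\tau^{r^2}\big(g_{i,r}+O(\tau)\big).
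$$

For $k\in\mathcal K$, define the functional

$$
\Lambda_k(h_i^{(1)})=\delta^{-2}\tau^{k^2}\sum_bt_{k,b}\,(\alpha_{ib}-\bar\alpha_{ib}).
$$

It vanishes at idle positions. At interior positions, (2) gives

$$
\Lambda_k(h_i^{(1)})=t_{k,i}\sum_{r\in\mathcal K\cup\{0\}}\tau^{(r-k)^2}\big(g_{i,r}+O(\tau)\big)=t_{k,i}\big(g_{i,k}+O(\tau)\big). \tag{3}
$$

Thus one functional isolates lag $k$ at all interior positions, although different positions store different lags in the same coordinate. For example, if $\mathcal K=\{1,3,4\}$, then $\Lambda_3$ weights the offsets $0,1,3,4$ by $\tau^9,\tau^4,1,\tau$.

In a long context, position $T$ also obtains a copy of the input. Consider the functionals

$$
\phi_b(h_i^{(1)})=\frac T\delta(\alpha_{ib}-\bar\alpha_{ib}),\qquad \psi(h_i^{(1)})=s_i-\sum_b\alpha_{ib}s_b .
$$

Both vanish at idle positions. Let $\bar s=\frac1T\sum_bs_b$. Expanding row $T$ of the softmax to first order in $\delta$ gives

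$$
\phi_b(h_T^{(1)})=s_b+\mathbf 1[b=T]s_T-\bar s-\frac{s_T}T+O(\delta),\qquad \psi(h_T^{(1)})=s_T-\bar s+O(\delta).
$$

Define $\hat s_T=\frac T{T-1}(\phi_T-\psi)$, and $\hat s_b=\phi_b-\phi_T+2\hat s_T$ for $b<T$. Then for every $b$,

$$
\hat s_b(h_T^{(1)})=s_b+O(\delta),\qquad \hat s_b(h_i^{(1)})=0\ \text{ for idle } i. \tag{4}
$$

**Second layer for short contexts: one head per lag.** Head $k$ gives mass $1/t_{k,i}$ to key $i$. Apply $\Lambda_k$ to its output at $T$ and multiply by the constant $\sum_{i\le T}1/t_{k,i}$. By (3), this yields a functional $\Psi_k$ with

$$
\Psi_k(h_T^{(2)})=\Gamma_k+O(T\tau). \tag{5}
$$

**Second layer for long contexts: one query per lag.** Let $J=\{\hat k+1,\dots,T\}\setminus I$. For $k\ge2$, the query $j_k$ will compute $\sum_{i\in I}g_{i,k}$. The query $T$ will compute $\sum_{a\in J}g_{a,k}$ for all lags, and also the interior sum for lag $1$ if $1\in\mathcal K$.

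The set $J$ consists of the last $\hat k$ positions and at most $\hat k$ positions from each of at most $(T-\hat k-1)/B$ blocks. Since $\hat k\ge2$ and $B\le T-1$,

$$
Kq^2|J|\le\frac B2+\frac{T-3}2\le T-2 .
$$

We can therefore assign distinct keys $i\in\{2,\dots,T-1\}$ to the triples $(a,k,n)$ with $a\in J$, $k\in\mathcal K$ and $0\le n<q^2$. For the key $i$ assigned to $(a,k,n)$, define the functional $z_i=n(q\hat s_{a-k}+\hat s_a)$. For all other keys put $z_i=0$.

The single head has the following score from $j$ to $i$:

$$
\tau\sum_{k\in\mathcal K,\,k\ge2}\mathbf 1[j=j_k]\,\Lambda_k(h_i^{(1)})+\tau\sum_{i'}z_{i'}(h_j^{(1)})\,\mathbf 1[i=i']+\text{(a function of $j$ and $i$)}.
$$

Position $1$ and the positions $j_k$ with $k\ge2$ are idle. So the first sum vanishes for the query $T$, the second vanishes for the queries $j_k$ with $k\ge2$ by (4), and both vanish for the key $1$. We choose the positional term and the masks to obtain these masses:

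| Query | Key $1$ | Other visible keys |
|---|---|---|
| $j_k$, $k\ge2$ | $1$ | $\mu\,t_{k,i}^{-1}\exp\big(\tau\Lambda_k(h_i^{(1)})\big)$ for $i\in I$ |
| $T$ | $1$ | $\mu\,t_{1,i}^{-1}\exp\big(\tau z_i(h_T^{(1)})\big)$ for $2\le i<T$ |

Other queries see only themselves. Causality is respected because $i\le T-\hat k<j_k$ for $i\in I$. Call this attention $\gamma$. In both rows of the table, the total mass is $1+O(T\mu\tau^{-D})=1+O(T\delta\tau^D)$.

*Interior transitions, $k\ge2$.* By (3) and $\delta\le\tau^2$,

$$
\gamma_{j_k,i}/\mu=t_{k,i}^{-1}+\tau g_{i,k}+O(T\tau^2)\qquad(i\in I).
$$

Let $\Phi(h_j^{(2)})$ be $(\tau\mu)^{-1}\sum_{i\in I}\gamma_{ji}$, minus the constant $\tau^{-1}\sum_{i\in I}t_{k,i}^{-1}$ when $j=j_k$ with $k\ge 2$. The correction depends only on the position, so $\Phi$ is a single functional. It satisfies

$$
\Phi(h_{j_k}^{(2)})=\sum_{i\in I}g_{i,k}+O(T^2\tau)\qquad(k\in\mathcal K,\ k\ge2). \tag{6}
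$$

*Interior transitions, $k=1$.* For $2\le i<T$ we have

$$
t_{1,i}\gamma_{Ti}/\mu=\exp\big(\tau z_i(h_T^{(1)})\big)+O(T\delta), \tag{7}
$$

which is $1+O(\tau)$. If $1\in\mathcal K$, define $\Omega(h_j^{(2)})=\mu^{-1}\sum_i\gamma_{ji}\Lambda_1(h_i^{(1)})$. Every key visible from $T$ is interior or idle, so (3) and (7) give

$$
\Omega(h_T^{(2)})=\sum_{i\in I}g_{i,1}+O(T\tau). \tag{8}
$$

*Remaining transitions.* The $q^2$ numbers $e^{\tau(qx+y)}$, $x,y\in\mathcal S$, are $O(1)$ and pairwise at least $\tau$ apart. Lagrange interpolation gives coefficients $c_n=O(\tau^{1-q^2})$ such that

$$
g(x,y)=\sum_{n=0}^{q^2-1}c_n\,e^{\tau n(qx+y)}\qquad(x,y\in\mathcal S).
$$

For the key assigned to $(a,k,n)$, the left side of (7) equals $e^{\tau n(qs_{a-k}+s_a)}+O(T\delta)$, by (4). Multiply it by $c_n$ and sum over $n$ and $a\in J$. Since $c_n\delta=O(\tau)$, we obtain a functional $\Psi_k$ with

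$$
\Psi_k(h_T^{(2)})=\sum_{a\in J}g_{a,k}+O(T^2\tau). \tag{9}
$$

**Third layer: the posterior over lags.** Only the query $T$ matters, and it sees the keys $j_k$, $k\in\mathcal K$. For a short context, its score to $j$ is $\beta\sum_k\mathbf 1[j=j_k]\Psi_k(h_T^{(2)})$. For a long context it is

$$
\beta\Big(\Phi(h_j^{(2)})+\sum_{k\in\mathcal K}\mathbf 1[j=j_k]\,\Psi_k(h_T^{(2)})+\mathbf 1[j=T]\,(\Omega-\Phi)(h_T^{(2)})\Big),
$$

with the last term omitted if $1\notin\mathcal K$. By (5), or by (6), (8) and (9), the score to $j_k$ is $\beta\Gamma_k+O(\beta T^2\tau)$. For $C_0$ large the error is at most $\varepsilon/8$. By (1), the attention on the keys $j_k$ is then within $\varepsilon/2$ of $w$ in $\ell_1$.

**Output layer.** The matrix $W_O$ applies $P^\top$ to the token block of the third head's output. The prediction is $\sum_j\mathcal A^{(3)}_{Tj}P_{s_j}$, which is within $\varepsilon/2$ of $f^\star(s)$. Lemma 1 removes the masks at a further cost of $\varepsilon/2$. Since $\beta,T,1/\varepsilon\le1/\tau$, every parameter is at most $\tau^{-O(1)}$, which gives the stated bound. $\square$

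### 5.2 Shallower Transformers

Call $P$ *regular* if its entries are positive and its rows are not all equal. If all rows are equal, the lag has no effect on the data.

**Proposition 2.** *Let $\mathcal K$ be any set of lags.*

*(a) For every $P$, $T\ge\hat k$ and $\varepsilon\in(0,1)$, some transformer of type $[(K+1)q,1]$ is within $\varepsilon$ of $f^\star$ in $\ell_1$ on all admissible sequences.*

*(b) If $P$ is regular, there are $C,\kappa>0$, depending only on $P$, such that for every $T\ge3\hat k$ some transformer of type $[1,1]$ has risk at most $CKe^{-\kappa(T-3\hat k)/K}$.*

In part (b), the likelihood is replaced by a product $u(X_{i-k})v(X_i)$, where $u$ and $v$ attain the maximal correlation of one transition (Rényi, 1959).

**Proposition 3.** *Let $P$ be regular. For every $\mathcal K$ and $H$ there is $c>0$ with the following property. For every $T\ge\hat k$ and every transformer $f$ of type $[H]$, with or without a final softmax, some $k\in\mathcal K$ satisfies*

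$$
\mathbb P_k\big(\|f(X)-P_{X_{j_k}}\|_1\ge c\big)\ge c .
$$

By Pinsker's inequality, any such $f$ that outputs distributions has risk at least $c^3/(2K)$, however long the context. So with a bounded number of heads, vanishing risk is possible exactly when the depth is at least two.

## 6 Discussion

These results concern what transformers can represent. We ran no experiments and do not claim that training finds our circuits. In particular, Proposition 2 is compatible with the failure of the trained two-layer models of DCF.

Like their Proposition 1, our statements concern the prediction at position $T$, and our parameters depend on $T$. The exponent in our parameter bound is large, and the constant in Proposition 3 is not explicit. We do not settle their Claim 1, which our constructions do not need. We also leave open whether type $[1,1,1]$ is Bayes optimal on short contexts, and whether type $[1,1]$ is Bayes optimal on long ones.

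## 7 Conclusion

On long contexts, optimal lag selection needs neither consecutive lags nor a head for each lag. Three single-head layers approximate the Bayes predictor to any accuracy, two achieve exponentially small risk, and one layer fails with any fixed number of heads.

---

**Organization of the Appendix.** App. A proves Lemma 1, App. B proves Proposition 2, and App. C proves Proposition 3. Auxiliary notation is local to each proof.

## A Finite Masks

Each state is a concatenation of at most $n$ probability vectors. So it has $\ell_1$ norm at most $n$, and scores before the penalty lie in $[-Wn^2,Wn^2]$.

Suppose the states of the masked and penalized models differ by at most $\Delta$ in $\ell_1$. Their scores before the penalty then differ by at most $2Wn\Delta$. Their attention rows differ by at most $4Wn\Delta+\vartheta$, where $\vartheta=2Te^{2Wn^2-\lambda}$. The next states differ by at most

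$$
n\Delta+n^2(4Wn\Delta+\vartheta)\le5Wn^3\Delta+n^2\vartheta .
$$

Start from $\Delta=0$, iterate at most three times and apply $W_O$. The error is at most $75\,qW^3n^8\vartheta=\varepsilon$. $\square$

## B Constructions with Two Layers

**Lemma 2.** *Let $R$ be a set of positions. For $t\in R$, let $E_t\subseteq\{1,\dots,t-1\}\setminus R$ and $u_t:\mathcal S\to\mathbb R$. For every $\eta>0$, there are a single first-layer head and functionals $\rho_b$, $b\notin R$, such that $\rho_b(h_t^{(1)})=0$ for $t\notin R$, and*

$$
\big|\rho_b(h_t^{(1)})-\mathbf 1[b\in E_t]\,u_t(s_b)\big|\le\eta\qquad(t\in R).
$$

*Proof.* Let $U=1+\max_t\|u_t\|_\infty$ and $c=\eta/(4U^2T)$. A query $t\in R$ sees $E_t\cup\{t\}$, and other queries see only themselves. The score from $i$ to $b$ is

$$
\mathbf 1[b\ne i]\log c+\sum_{t\in R}\Big(\mathbf 1[i=t]\log\big(U+u_t(s_b)\big)-\mathbf 1[b=t]\log\big(U+u_t(s_i)\big)\Big).
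$$

A query $t\in R$ has mass $1$ on itself and mass $c(U+u_t(s_b))$ on $b\in E_t$. Its total mass lies in $[1,1+2UTc]$. With $\alpha$ the resulting attention, take

$$
\rho_b(h_i^{(1)})=\frac{\alpha_{ib}-\mathbf 1[i=b]}c-U\,\mathbf 1[i\in R,\ b\in E_i].
$$

The error is at most $4U^2Tc=\eta$. $\square$

In both constructions below, the second-layer query $T$ sees only the keys $j_k$, and the output layer is that of Sec. 5.1.

**Proof of Proposition 2(a).** For each $t\in\{j_k:k\in\mathcal K\}\cup\{T\}$ and $x\in\mathcal S$, apply Lemma 2 with $R=\{t\}$, $E_t=\{1,\dots,t-1\}$ and $u_t$ the indicator of $x$. This uses at most $(K+1)q$ heads and gives functionals $\rho_b^{t,x}$. Let $\rho_T^{T,y}$ be the functional indicating that the current token is $y$. With $\beta$ and $g$ from Sec. 5.1, use the score

$$
\beta\sum_{k\in\mathcal K}\sum_{i=\hat k+1}^T\sum_{x,y}g(x,y)\,\rho_i^{T,y}(h_T^{(1)})\,\rho_{i-k}^{j_k,x}(h_j^{(1)}).
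$$

At $j=j_k$ only the terms with that $k$ survive. Since $i-k<j_k$, the score tends to $\beta\Gamma_k$ as $\eta\to0$, uniformly in $s$. Now apply (1) and Lemma 1. $\square$

**Proof of Proposition 2(b).** Let $\sigma$ be the operator norm of $P$ on the mean-zero functions in $L^2(\pi)$. The rows of $P$ are not all equal, so $\sigma>0$. We can write

$$
P=p\,\mathbf 1\pi^\top+(1-p)P' \tag{10}
$$

with $P'$ stochastic and $\pi$ stationary for $P'$. Hence $\sigma\le1-p$. Choose mean-zero unit functions $u,v$ with $\langle u,Pv\rangle_\pi=\sigma$.

*Construction.* Put $n=\lfloor(T-3\hat k)/(4K)\rfloor$. We may assume $n\ge1$, since any mixture of rows of $P$ has risk at most $\log(1/p)$. For each $r\in\mathcal K\setminus\{1\}$, choose $n$ pairs $(b,b+r)$ with $\hat k<b\le T-2\hat k$, so that all chosen pairs are disjoint. A greedy choice works, because each earlier pair excludes at most four values of $b$.

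Apply Lemma 2 with $R=\{j_r:r\in\mathcal K\}\cup\{T\}$. For $r\ge2$, the position $j_r$ reads $u$ at the left ends of the pairs for $r$. The position $T$ reads $v$ at all right ends. Use the second-layer score

$$
\sum_{\text{pairs }(b,a)}\rho_a(h_T^{(1)})\,\rho_b(h_j^{(1)})+\mathbf 1[j=T]\,\frac{n(\sigma+\sigma^2)}2 .
$$

For small $\eta$, the score to $j_r$ is within $1$ of $C_r$, where

$$
C_1=\frac{n(\sigma+\sigma^2)}2,\qquad C_r=\sum_{\text{pairs }(b,b+r)}u(X_b)v(X_{b+r})\quad(r\ge2).
$$

*Means.* Under $\mathbb P_k$, a summand of $C_r$ has mean $\langle u,P^{r/k}v\rangle_\pi$ if $k$ divides $r$, and mean zero otherwise. This mean equals $\sigma$ for $r=k$ and is at most $\sigma^2$ for $r\ne k$. With $\Delta=(\sigma-\sigma^2)/2$, it follows that $\mathbb E_k(C_k-C_r)\ge n\Delta$ for all distinct $k,r\in\mathcal K$, including when one of them is $1$.

*Concentration.* Changing $X_i$ changes $C_k-C_r$ by at most $a_i$, where $a_i=a:=2\|u\|_\infty\|v\|_\infty$ on at most $4n$ positions and $a_i=0$ elsewhere. By (10), the continuations of two prefixes that differ only in their last token $X_i$ can be coupled to differ only at the positions $i+mk$, each with probability at most $(1-p)^m$.

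The Doob martingale of $C_k-C_r$ therefore has increments bounded by $d_i=\sum_{m\ge0}(1-p)^ma_{i+mk}$. The triangle inequality in $\ell_2$ gives $\sum_id_i^2\le4na^2/p^2$. By the Azuma–Hoeffding inequality,

$$
\mathbb P_k(C_k-C_r\le n\Delta/2)\le e^{-n\Delta^2p^2/(32a^2)}.
$$

Outside this event, the key $j_r$ receives attention at most $e^{2-n\Delta/2}$. The divergence between two rows of $P$ is at most $\log(1/p)$, so convexity gives

$$
\mathcal R\le K\log(1/p)\big(e^{-n\Delta^2p^2/(32a^2)}+e^{2-n\Delta/2}\big).
$$

All predicted probabilities are at least $p$, so Lemma 1 removes the masks at an arbitrarily small cost in risk. $\square$

## C Lower Bound for One Layer

Let $P$ be regular. Each $\mathbb P_k$ has the following properties, uniformly in $T$.

- **(F1)** Every $X_i$ has law $\pi$, and $\mathrm{Var}\sum_if_i(X_i)\le\frac2p\sum_i\mathrm{Var}_\pi f_i$ for real functions $f_i$. Indeed, by (10), correlations at distance $mk$ are at most $(1-p)^m$ in absolute value, and the others vanish.
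- **(F2)** Given all other tokens, each value of $X_i$ has probability at least $p^2$. This is because $s_i$ enters at most two factors of $\mathbb P_k(s)$, whose product is at least $p^2$ and sums over $s_i$ to at most $1$. Hence overwriting $b$ positions with fixed tokens gives a law with density at most $p^{-2b}$ with respect to $\mathbb P_k$.
- **(F3)** If no two elements of a set of positions differ by $k$, its tokens are independent given the tokens outside it. This follows from the product form of $\mathbb P_k$.

The main step shows that a polynomial in boundedly many additive statistics cannot be small under one lag without being small under the others.

**Lemma 3.** *Fix $m,d$ and $k,r\in\mathcal K$. Consider a sequence of instances, each consisting of a length $T\ge\hat k$, functions $f_i:\mathcal S\to\mathbb R^m$ and a polynomial $G$ on $\mathbb R^m$ of degree at most $d$. Let $Y=\sum_if_i(X_i)$. If $G(Y)\to0$ in probability under $\mathbb P_k$, then the same holds under $\mathbb P_r$.*

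*Proof.* We use induction on $d$. The case $d=0$ is trivial. By translating $G$, assume $\mathbb E_\pi f_i=0$. Put $M_i=\mathbb E_\pi f_if_i^\top$ and $M(E)=\sum_{i\in E}M_i$.

Let $\Theta$ be the symmetric $d$-tensor for which $G(y)-\Theta(y,\dots,y)$ has degree less than $d$. For positive semidefinite matrices, set

$$
Q(A_1,\dots,A_d)=\langle\Theta,(A_1\otimes\dots\otimes A_d)\Theta\rangle .
$$

This is multilinear and nonnegative, hence monotone in each argument. It equals $\mathbb E\,\Theta(\xi_1,\dots,\xi_d)^2$ for independent vectors $\xi_a$ with second-moment matrices $A_a$.

Call a tuple of positions *separated* if its entries are distinct and no two differ by $k$. Let $S$ be the sum of $Q(M_{i_1},\dots,M_{i_d})$ over separated tuples.

*Step 1: $S\to0$.* Color the positions independently and uniformly with $0,\dots,d$. For $a\ge1$, let $I_a$ consist of the positions of color $a$ whose neighbors at distance $k$ all have color $0$. A separated tuple lies in $I_1\times\dots\times I_d$ with probability at least $(d+1)^{-3d}$. So we can fix a coloring with

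$$
Q(M(I_1),\dots,M(I_d))\ge(d+1)^{-3d}S .
$$

Draw $X\sim\mathbb P_k$. Obtain $X'$ by resampling the tokens in $\bigcup_aI_a$ conditionally on the rest, and put $\xi_a=\sum_{i\in I_a}(f_i(X_i')-f_i(X_i))$. By (F3), replacing $X$ by $X'$ on any collection of the sets $I_a$ preserves its law. Hence

$$
V:=\Theta(\xi_1,\dots,\xi_d)=\frac1{d!}\sum_{z\in\{0,1\}^d}(-1)^{d-|z|}\,G\Big(Y+\sum_az_a\xi_a\Big)\to0
$$

in probability.

Now condition on the tokens outside $\bigcup_aI_a$. The pairs $(X_i,X_i')$ are independent, and each of their values has probability at least $p^4$. Thus $\mathbb E\,\xi_a\xi_a^\top\succeq2p^4M(I_a)$, and

$$
\mathbb EV^2\ge(2p^4)^d(d+1)^{-3d}S .
$$

A linear function of $\xi_a$ is a sum of independent centered variables $\zeta$, each satisfying $\mathbb E\zeta^4\le p^{-4}(\mathbb E\zeta^2)^2$. Since $p^{-4}\ge3$, the sum satisfies the same inequality. Applying this to one argument of $\Theta$ at a time, with Minkowski's integral inequality, gives $\mathbb EV^4\le p^{-4d}(\mathbb EV^2)^2$.

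By the Paley–Zygmund inequality, $V^2\ge\frac12(2p^4)^d(d+1)^{-3d}S$ with probability at least $p^{4d}/4$. This holds for every conditioning, so $S\to0$.

*Step 2: removing boundedly many positions.* Ignore the positions with $M_i=0$, where $f_i=0$. Partition the rest into sets $\mathcal B_1,\mathcal B_2,\dots$ as follows. Among the matrices $M_i$ not yet used, choose a basis of their span with maximal absolute determinant, and let $\mathcal B_u$ index it. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).

We have $|\mathcal B_u|\le m^2$. By Cramer's rule, each later $M_i$ is a combination of this basis with coefficients in $[-1,1]$. Hence

$$
M_i\preceq M(\mathcal B_v)\qquad(i\in\mathcal B_u,\ v<u).
$$

Let $L=d(2m^2+1)$, let $E=\mathcal B_1\cup\dots\cup\mathcal B_L$, and let $\Sigma=M(E^c)$. Take any tuple with $i_a\in\mathcal B_{u_a}$ and all $u_a>L$. Choose successively $v_a\in[u_a-L,u_a-1]$ so that every tuple in $\mathcal B_{v_1}\times\dots\times\mathcal B_{v_d}$ is separated. This is possible because each earlier choice excludes at most $2m^2+1$ values. By monotonicity,

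$$
Q(M_{i_1},\dots,M_{i_d})\le Q(M(\mathcal B_{v_1}),\dots,M(\mathcal B_{v_d})).
$$

Expand the right side and sum over $(i_1,\dots,i_d)$. Since $v_a<u_a\le v_a+L$, each separated tuple appears at most $(Lm^2)^d$ times. Therefore

$$
Q(\Sigma,\dots,\Sigma)\le(Lm^2)^dS\to0 .
$$

*Step 3: lowering the degree.* The vector $Y'=\sum_{i\notin E}f_i(X_i)$ lies in the range of $\Sigma$. By (F1) we can write $Y'=\Sigma^{1/2}U$ with $\mathbb E\|U\|^2\le2m/p$ under both laws. So under both laws,

$$
|\Theta(Y',\dots,Y')|\le Q(\Sigma,\dots,\Sigma)^{1/2}\|U\|^d\to0\quad\text{in probability}. \tag{11}
$$

In each instance choose any assignment $\omega\in\mathcal S^E$, and let $y_\omega=\sum_{i\in E}f_i(\omega_i)$. Since $|E|\le Lm^2$, (F2) gives $G(y_\omega+Y')\to0$ under $\mathbb P_k$.

The polynomial $G(y_\omega+y)-\Theta(y,\dots,y)$ has degree less than $d$. By (11), its value at $Y'$ tends to zero under $\mathbb P_k$, and hence by induction under $\mathbb P_r$. Using (11) again, $G(y_\omega+Y')\to0$ under $\mathbb P_r$.

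The assignments were arbitrary, so this convergence is uniform in $\omega$. A union bound over the at most $q^{Lm^2}$ assignments completes the proof. $\square$

**Proof of Proposition 3.** Suppose no such $c$ exists. Then there is a sequence of lengths and of transformers of type $[H]$ along which $f(X)-P_{X_{j_k}}\to0$ in probability under $\mathbb P_k$, for every $k$.

Fix distinct $k,r\in\mathcal K$ and tokens $x,x'$ with $P_x\ne P_{x'}$. Let $F$ be an output coordinate on which these two rows differ. If there is a final softmax, let $F$ instead be a difference of two logits, chosen so that the corresponding log-ratios of the two rows differ. Call the two values $a\ne a'$.

Overwrite the last $\hat k$ tokens with a fixed word having $x$ at $j_k$ and $x'$ at $j_r$. The query is now fixed, so

$$
F=F_0+\sum_{h=1}^H\frac{N_h}{Z_h},\qquad N_h=\sum_in_{h,i}(s_i),\qquad Z_h=\sum_iz_{h,i}(s_i),
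$$

with $F_0$ constant and $z_{h,i}>0$.

For $h=1,\dots,H$ in turn, if a free position remains, choose the free position $i$ and the token $y$ that maximize $z_{h,i}(y)$, and overwrite $s_i$ with $y$. From now on, all quantities are evaluated on the overwritten sequence. At most $\hat k+H$ positions were changed, so (F2) gives

$$
F\to a\ \text{ under }\mathbb P_k,\qquad F\to a'\ \text{ under }\mathbb P_r. \tag{12}
$$

By (F1), $Z_h$ has the same mean under both laws. Rescale $N_h$ and $Z_h$ together so that this mean is $1$. Let $\zeta_h$ be the contribution of the overwritten positions to $Z_h$. By construction, every free term is at most $\zeta_h$, so (F1) gives $\mathrm{Var}\,Z_h\le2\zeta_h/p$.

Let $0<\eta\le1/2$. The event $Z_h<\eta$ is empty if $\zeta_h\ge\eta$. Otherwise it has probability at most $8\eta/p$, by Chebyshev's inequality. Together with Markov's inequality, this shows that $Z_h$ and $1/Z_h$ are bounded in probability under both laws.

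The quantity $G=(F-a)\prod_hZ_h$ is a polynomial of degree at most $H$ in the $2H$ additive statistics $N_h,Z_h$. It tends to zero under $\mathbb P_k$, and hence under $\mathbb P_r$ by Lemma 3. Dividing by $\prod_hZ_h$ gives $F\to a$ under $\mathbb P_r$, which contradicts (12). $\square$
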